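\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,paralist,xspace,times}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\fmin}{\ensuremath{f_{\min}}\xspace}
\newcommand{\fmax}{\ensuremath{f_{\max}}\xspace}
\newcommand{\chain}{\textsc{Tri-Crit-Chain}\xspace}
\newcommand{\subsum}{\textsc{Subset-Sum}\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Eopt}{E_{opt}}

\title{Tight bounds on task bundling for energy, reliability and makespan
optimization of linear chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a linear chain of tasks that must be executed with minimum energy,
under a deadline and a reliability constraint. Each task is run either once
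at a safe speed, or twice at a lower speed; we assume that two executions are
always reliable enough. A chain of $n$ tasks thus calls for $n$ binary
decisions, and we ask how many of them are really needed. The tasks are
partitioned into bundles, not necessarily consecutive, before the deadline is
known, and a single decision is later taken for each bundle.

If the minimum processor speed is a constant below an explicit threshold,
then $\Theta(\eps^{-1/3})$ bundles are sufficient, and in the worst case
necessary, to stay within a factor $1+\eps$ of the optimal energy for all
deadlines. Above the threshold, and as long as running twice can save energy,
the answer is $\Theta(\eps^{-1/2})$. The upper bounds follow from a theorem
on subset sums: positive numbers of total~$S$ can be merged into $O(K)$
bundles so that every subset sum is the expected weight of a random union of
bundles, with standard deviation $O(S/K^2)$. Below the threshold, we also
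give approximation schemes running in time $O(n/\sqrt{\eps})$ and
$\Ot(n+\eps^{-3/5})$. The exponent $1/2$ of the first one is optimal under
the Strong Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}
\label{sec.intro}

Slowing down a processor saves energy, but it makes transient failures more
frequent~\cite{ZMM}. A task that must be reliable therefore cannot run below
a certain speed, unless it is executed a second time, on the same processor
(\emph{re-execution}) or on another one (\emph{replication}). In both cases
we say that the task is \emph{duplicated}. Two slow executions may consume
less energy than a fast one, but they take longer, so that a deadline usually
allows only some of the tasks to be duplicated.

Aupy and Benoit~\cite{AB} studied this trade-off for a linear chain of tasks.
They showed that the difficulty lies in the choice of the duplicated tasks,
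and they gave a fully polynomial time approximation scheme (FPTAS). Their
scheme takes one decision per task, and the set that it selects may change
completely when the deadline moves.

We ask how much of this freedom is useful. Suppose that the tasks are divided
once and for all into \emph{bundles}, and that duplication can only be
switched on or off for a whole bundle. \emph{How many bundles are needed to
remain within a factor $1+\eps$ of the optimal energy, whatever the
deadline?} This number measures how many controls the application must expose
to the system, and how far an instance can be compressed before it is solved.
Merging the tasks that weigh less than a fraction $\eps$ of the total gives
$O(1/\eps)$ bundles. The true answer is much smaller, and it changes at a
precise value of the minimum speed of the platform.

\paragraph{Related work.}
The model is due to Aupy, Benoit and Robert~\cite{ABR}, who proved that the
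problem is NP-hard for a chain on one processor. Replication was added
in~\cite{AB}, where the energy of a chain is expressed as a function of the
total duplicated weight, and the minimum of this function is computed. The
FPTAS of~\cite{AB} adapts the list-trimming scheme for \subsum, and it runs
in time $O(n^2\log S/\eps)$ for $n$ tasks of total weight~$S$.

Approximation schemes for subset sums have since become much faster. After
the results of \cite{MWW} and~\cite{BN}, Chen, Lian, Mao and Zhang
\cite{CLMZ24,CLMZ25} obtained the running time $\Ot(n+1/\eps)$ for
\textsc{Partition}, and for \subsum when the target may be slightly exceeded.
(The notation $\Ot$ hides polylogarithmic factors.) The same bound follows
for chains, as we explain in Section~\ref{sec.fptas}, and it is the best one
that we can deduce directly from earlier work. For these two problems, the
exponent of $1/\eps$ cannot be lowered under the Strong Exponential Time
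Hypothesis (SETH)~\cite{ABHS}. On the other hand, Chen, Tao and
Verschae~\cite{CTV} showed that the smoothness of the $\ell_q$ norm allows
$1/\eps$ to be replaced by about $1/\sqrt{\eps}$ in the exponent of
approximation schemes for load balancing. We also exploit the flatness of a
smooth objective near its minimum.

Several of our tools have known origins. Merging \emph{equal} numbers two by
two is a classical preprocessing step for \subsum, see for
instance~\cite{KX}. Keeping both extreme sums of each short interval is an
idea of Kellerer et al.~\cite{KMPS}, developed further in~\cite{BN}.
Processing similar items together by a concave convolution comes from
algorithms for the knapsack problem \cite{KP,AT}. Our main new ingredient is
a way of pairing \emph{unequal} numbers whose error does not grow with the
number of pairs. We are not aware of earlier tight bounds on the number of
bundles, either for chains or for subset sums.

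\paragraph{Main contributions.}
The model is recalled in Section~\ref{sec.fw}. As in the FPTAS of~\cite{AB},
we assume that two executions always meet the reliability constraint. Speeds
are measured relative to the slowest speed that is safe for a single
execution, and the minimum speed \fmin is a constant. The threshold is
$f^*\approx0.442$ on one processor, and $f^*=1/2$ on several processors.
Duplication is useless if $\fmin\geq1/\sqrt2$. Our results are the following.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & $\fmin<f^*$ & $f^*<\fmin<1/\sqrt2$\\ \hline
Bundles, for all deadlines & $\Theta(\eps^{-1/3})$ & $\Theta(\eps^{-1/2})$\\
Time of the FPTAS & $O(n\eps^{-1/2})$, $\Ot(n+\eps^{-3/5})$
 & $\Ot(n+\eps^{-1})$\\
Best exponent, under SETH & $1/2$ & $1$
\end{tabular}
\end{center}

\noindent The last row gives the best exponent of $1/\eps$ when any
polynomial in $n$ is allowed as a factor. The bounds on bundles, proved in
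Section~\ref{sec.bundle}, are unconditional and tight up to constant factors.
We also determine how they depend on the slack: for $\fmin<f^*$, only
$\Theta(\eps^{-1/4})$ bundles are needed if the deadlines leave at least a
small fixed fraction of spare time. Running times are studied in
Section~\ref{sec.fptas}. For schemes that are near-linear in~$n$ with an
additive term in $1/\eps$, we leave a gap between the exponents $1/2$ and
$3/5$.

\section{Framework}
\label{sec.fw}

The application is a chain $T_1\to T_2\to\dots\to T_n$. Task $T_i$ has a
positive integer weight~$w_i$, and $S=\sum_i w_i$. We write $w(I)$ for the
total weight of a set $I$ of tasks, and $\Sigma$ for the set of all subset
sums $w(I)$. The platform has $p$ identical processors, whose speeds can be
set anywhere in $[\fmin,\fmax]$.

\subsection{Makespan, reliability and energy}

One execution of $T_i$ at speed $f$ lasts $w_i/f$ and consumes the energy
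$w_if^2$. A task is executed once or twice, and it starts only when all
executions of its predecessor are over. Both executions of a duplicated task
count in the energy and in the makespan, which must not exceed the
deadline~$D$.

A task that is executed once is reliable enough if and only if its speed is
at least $f_{\texttt{rel}}\in[\fmin,\fmax]$. We choose the time unit so that
$f_{\texttt{rel}}=1$. A duplicated task is assumed to be reliable enough at
all available speeds. In the notation of~\cite{AB}, this means that
$f_{\inf,i}\leq\fmin$ for all~$i$; the speeds $f_{\inf,i}$ are also neglected
in \cite[Section~3.2]{AB}.

The \emph{slack} is $\Delta=D-S$. If $\Delta\leq0$, no task needs to be
duplicated \cite[Theorem~1]{AB}. The same holds if $\fmin\geq1/\sqrt2$, since
two executions at speeds $f$ and $f'$ can then be replaced by one at speed
$\max(1,f)$. We therefore assume that $\Delta>0$ and $\fmin<1/\sqrt2$.

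\subsection{Optimization problems}

\chain is the problem of finding a schedule of minimum energy $\Eopt$ that
meets the deadline and the reliability constraints.

A \emph{bundling} is a partition of the tasks into sets called bundles. The
tasks of a bundle need not be consecutive, and they are still executed
separately, in the order of the chain. A schedule \emph{respects} the
bundling if its duplicated tasks form a union of bundles. For $0<\eps<1$ and
$\delta\geq0$, let $N(\eps,\delta)$ be the least $N$ such that every chain
has a bundling into at most $N$ bundles with the following property: for
every deadline $D\geq(1+\delta)S$, some schedule that respects the bundling
consumes at most $(1+\eps)\Eopt$. The value $N(\eps,0)$ covers all feasible
deadlines, since nothing is duplicated when $D\leq S$.

Hidden constants depend only on \fmin. Running times count arithmetic
operations, including floors, at unit cost.

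\section{Bundling linear chains}
\label{sec.bundle}

We first describe the energy as a function of the duplicated weight
(Section~\ref{sec.char}). We then present the bundling algorithm, which only
looks at the weights (Section~\ref{sec.algo}), and we determine
$N(\eps,\delta)$ in Section~\ref{sec.number}.

\subsection{Characterization}
\label{sec.char}

Let $\lambda=2$ if $p=1$, and $\lambda=1$ if $p\geq2$. For $X\geq0$, define
\[
E(X)=S-X+2X\max\Bigl(\fmin,\frac{\lambda X}{\Delta+X}\Bigr)^2 .
\]
The next lemma is essentially \cite[Corollary~1]{AB}. We state it for
arbitrary schedules, because this is needed for the lower bounds.

\begin{lemma}
\label{lem.energy}
A schedule whose duplicated tasks have total weight $X$ consumes at least
$\min(S,E(X))$. Conversely, if $E(X)\leq S$, then any set of weight $X$ is
the duplicated set of a schedule of energy $E(X)$. In particular,
$\Eopt=\min_{X\in\Sigma}E(X)\leq E(0)=S$.
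\end{lemma}

\begin{proof}
The case $X=0$ is clear, so let $X>0$. The tasks of a chain occupy disjoint
time windows. By convexity, the energy is at least the minimum of
$(S-X)s^2+2Xf^2$ subject to $s\geq1$, $f\geq\fmin$ and
$(S-X)/s+\lambda X/f\leq D$. If $f\geq1/\sqrt2$ at the minimum, this value is
at least~$S$. Otherwise, moving time from the duplicated tasks to the other
tasks saves energy at rate $2s^3\geq2$, and costs energy at rate
$4f^3/\lambda<2$. We may thus take $s=1$, and the value is $E(X)$.

For the converse, run the duplicated tasks at speed
$f=\max(\fmin,\lambda X/(\Delta+X))$, with both copies in parallel if
$p\geq2$, and the other tasks at speed~$1$. The deadline is met. The speed
$f$ is available, since $E(X)\leq S$ implies $f\leq1/\sqrt2$.
\end{proof}

Let $c\approx0.2838$ be the positive root of $7x^3+21x^2-3x-1$. We set
$f^*=2c/(1+c)$ if $p=1$, and $f^*=1/2$ if $p\geq2$. This is the ideal speed
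of duplicated tasks computed in~\cite{AB}. We call the platform \emph{smooth}
if $\fmin<f^*$, and \emph{clamped} if $f^*<\fmin<1/\sqrt2$.

\begin{lemma}
\label{lem.shape}
The function $E$ is convex and $7$-Lipschitz, and $E(X)>S$ for
$X\geq3\Delta$. It has a unique minimizer $X^*=x^*\Delta$, where
$x^*\in(1/4,3)$ is a constant. Moreover, there are constants $\mu,M>0$ such
that, for all $X\geq0$:
\begin{compactitem}
\item on a smooth platform, $|E'(X)|\leq M|X-X^*|/\Delta$ wherever $E'$
exists, and $E(X)-E(X^*)\geq\mu\min(|X-X^*|,X^*)^2/\Delta$;
\item on a clamped platform, $E(X)-E(X^*)\geq\mu|X-X^*|$.
\end{compactitem}
\end{lemma}

\begin{proof}
We have $E(X)=S+\Delta\psi(X/\Delta)$, where
\[
\psi(x)=\max\bigl(-(1-2\fmin^2)x,\ \psi_0(x)\bigr),\qquad
\psi_0(x)=-x+\frac{2\lambda^2x^3}{(1+x)^2}.
\]
With $u=x/(1+x)$, we get $\psi_0'(x)=-1+2\lambda^2u^2(3-2u)\in[-1,7]$ and
$\psi_0''(x)=12\lambda^2u(1-u)^3$. Hence $\psi$ is convex and $7$-Lipschitz.
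Also, $\psi_0(x)>0$ for $x\geq3$. The derivative $\psi_0'$ vanishes exactly
when $\lambda u=f^*$, that is, at $x=c$ if $p=1$ and at $x=1$ otherwise.

On a smooth platform, $\psi=\psi_0$ near this point, which is
therefore~$x^*$. Both bounds hold near $x^*$ because
$\psi_0'(x^*)=0<\psi_0''(x^*)$. Away from $x^*$, the slope $|\psi'|$ lies
between a positive constant and~$7$, so the bounds extend to all $x\geq0$
after adjusting the constants.

If $\fmin\geq f^*$, the minimum is at $x^*=\fmin/(\lambda-\fmin)$, where the
two branches meet. The left derivative there is $-(1-2\fmin^2)<0$. On a
clamped platform, the right derivative is $\psi_0'(x^*)>0$, and the last
bound follows by convexity.
\end{proof}

If $X^*\geq S$, it is optimal to duplicate all tasks, which respects every
bundling. In the proofs of upper bounds we may thus assume that $X^*<S$. Then
$\Delta<4S$, and since the whole chain is executed within time~$D$,
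\begin{equation}
\label{eq.lower}
\Eopt\geq S^3/D^2\geq S/25 .
\end{equation}
It is therefore enough to obtain an additive error $O(\eps S)$, and to
rescale~$\eps$.

\subsection{Bundling algorithm}
\label{sec.algo}

{\bf Sketch of the algorithm.} After merging the very light tasks, we process
the weight classes $[W,2W)$ in increasing order. In each class, a few
carefully chosen items are left alone and become final bundles. The other
items are merged in pairs of neighbors in the sorted order, and the pairs
become items of the next class. We stop when the weights reach $S/K$, where
$K$ is a parameter.

The resulting guarantee is the following. It holds for arbitrary positive
real weights, with absolute constants.

\begin{theorem}
\label{thm.sums}
For every integer $K\geq2$, one can compute in time $O(n\log n)$ a bundling
with $O(K)$ bundles and the following property. For every $z\in\Sigma$, there
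is a random union of bundles whose weight has mean $z$ and variance
\[
O\Bigl(\min\Bigl(\frac{S^2}{K^4},\ \frac{Sz}{K^3}\Bigr)\Bigr).
\]
\end{theorem}

The heart of the proof is the treatment of a single class.

\begin{lemma}[Pairing]
\label{lem.pair}
Consider items $1,\dots,m$ with weights $W\leq a_1\leq\dots\leq a_m<2W$, and
let $0<h\leq W$. One can form disjoint pairs, leaving $O(W/h)$ items
unpaired, so that the following holds. Call a set \emph{admissible} if it
contains both items or no item of each pair. Then every subset sum $z$ lies
between the weights $z^-\leq z\leq z^+$ of two admissible sets, with
\[
(z-z^-)(z^+-z)\leq(300h)^2 .
\]
\end{lemma}

A subset may split many pairs, and the errors made in repairing them may add
up. We show that when they do, the unpaired items offer enough small
exchanges to fill any long gap between admissible weights.

\begin{proof}
Let $L$ be the least integer with $2^Lh\geq W$. For $0\leq k\leq L$, let
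\[
\ell_k=2^kh,\qquad r_k=200\,\ell_k,\qquad q_k=40\cdot2^k .
\]
A \emph{$k$-cluster} is a maximal interval of items in which consecutive
weights differ by at most~$\ell_k$.

\paragraph{Construction.} We mark items in three steps.
\begin{compactenum}
\item Cut $[W,2W)$ into half-open intervals of length at most $h$, using
$\lceil W/h\rceil$ intervals, and mark the first item of each nonempty one.
\item For each $k$ and each $k$-cluster $C$, mark the first $2q_k$ and the
last $2q_k$ items of~$C$ (all of them if $|C|\leq4q_k$). The other items
of~$C$, if any, are called \emph{inner}, and their weights span a range of
some length $d(C)$. Cut this range into $q_k$ intervals of equal length (a
single one if $d(C)=0$), and mark the first inner item of each nonempty one.
\item In each maximal run of unmarked items that has even length, mark the
last item.
\end{compactenum}
The remaining maximal runs of unmarked items have odd length, and we call
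them \emph{blocks}. The last item of a block is its \emph{spare}. The other
items of the block are paired in order, the first with the second, and so on.

Let $\sigma_B$ be the difference between the extreme weights of a block~$B$.
A block cannot meet two intervals of one of the above subdivisions, since the
first item of the second interval is marked. This gives two properties.
\begin{compactitem}
\item[(P1)] Each block $B$ has $\sigma_B\leq h$. For each item $i$, some
marked item has its weight in $(a_i-h,a_i]$.
\item[(P2)] For each $k$, each block $B$ consists of inner items of one
$k$-cluster~$C$, and $d(C)\geq q_k\sigma_B$.
\end{compactitem}

\smallskip
Let $n_k=1+|\{i: a_{i+1}-a_i>2^kh\}|$ be the number of $k$-clusters. Then
\[
\sum_{k=0}^L2^kn_k\leq2^{L+1}+\sum_{i<m}\frac{2(a_{i+1}-a_i)}{h}
\leq\frac{6W}{h}.
\]
Each $k$-cluster causes at most $5q_k$ marks, so the first two steps mark
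$O(W/h)$ items. Each run considered in the third step follows a marked item,
and it contributes at most one mark and one spare. Hence $O(W/h)$ items are
unpaired.

\paragraph{Low and high sets.} Let $z=w(I)$ be a subset sum that is not an
admissible weight. Let $z^-<z<z^+$ be the nearest admissible weights, and
$g=z^+-z^-$. Adding the pairs and the unpaired items one at a time shows that
$g<4W$. If $g<600h$, the product in the lemma is at most $g^2/4\leq(300h)^2$.
We thus assume that $g\geq600h=3r_0$.

The \emph{profile} of a set consists of its marked items and of its number of
items in each block. Every profile is that of an admissible set: to take $j$
items in a block, we take $\lfloor j/2\rfloor$ pairs, and we take the spare
if and only if $j$ is odd. Two admissible sets with the same profile are
connected by exchanges of two pairs of a same block. Each exchange changes
the weight by at most $2h<g$, so the two sets lie on the same side of the gap
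$(z^-,z^+)$. We call a set \emph{low} if the admissible sets with its profile
weigh at most~$z^-$, and \emph{high} otherwise.

Taking complements reflects the admissible weights, exchanges low and high,
and preserves the product to be bounded. We may therefore assume that $I$ is
low. We now replace $I$ by a low set of maximum weight, and among those by
one with a maximum sum of indices. We then have $z\leq w(I)$ and $z^+-z\leq
g$, so it suffices to prove that
\begin{equation}
\label{eq.goal}
w(I)-z^-\leq3000\,h^2/g .
\end{equation}

\paragraph{Raises and switches.} A \emph{raise} either replaces an item $i\in
I$ by an item $j\notin I$ with $j>i$, or adds an item $j\notin I$. Its size
is the increase in weight. By the choice of~$I$, every raise produces a high
set.

A \emph{switch} is a couple $(u,v)$ of marked items with $u\in I$, $v\notin
I$ and $v<u$. Its size is $a_u-a_v$, and applying it replaces $u$ by~$v$. A
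family of disjoint switches \emph{covers} $R$ if, for every $t\in(0,R)$, some
subfamily has its total size in $(t-g,t)$. The empty family covers~$g$. If a
family covers $R$ and we add a disjoint switch of size $s<R$, the new family
covers $R+s$. A family \emph{robustly covers} $R$ if it covers $R$ after the
deletion of any set of at most two switches.

\medskip\noindent{\bf Claim.} {\em If some family robustly covers $3r_k$,
then $I$ has no raise of size at most $2r_k$.}

\smallskip
Suppose that such a raise produces the set $I'$, and let $Y$ be an admissible
set with the profile of~$I$. We imitate the raise on~$Y$. Marked items are
removed or added directly. To remove one item from a block, we remove the
spare if it is in~$Y$; otherwise we remove a pair and add the spare. To add
one item to a block, we add the spare if it is not in~$Y$; otherwise we
remove the spare and add a pair. By~(P1), each of these operations has the
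intended effect on the weight up to~$2h$. We obtain an admissible set $Y'$
with the profile of~$I'$, and
\[
z^+\leq w(Y')\leq w(Y)+2r_k+4h<z^-+3r_k .
\]
Delete the switches that contain an item moved by the raise; there are at
most two. The other switches can be applied to~$Y'$, and they keep it
admissible. For $t=w(Y')-z^-$, some of them have a total size in $(t-g,t)$.
Applying them gives an admissible weight in $(z^-,z^+)$. This contradiction
proves the claim.

\paragraph{The repair error.} Let $k_0$ be the largest $k$ with $3r_k\leq g$.
Since $g<4W$, we have $k_0<L$, and $g<1200\cdot2^{k_0}h$. By the claim
applied to the empty family, $I$ has no raise of size at most~$h$. Hence $I$
meets each block in a final segment. A block is \emph{partial} if this
segment is neither empty nor the whole block. Let
\[
e=\sum_{B\text{ partial}}\sigma_B .
\]
A final segment of odd length splits no pair. A nonempty final segment of
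even length splits one pair, and we repair it by replacing the spare with the
missing item of this pair. We obtain an admissible set with the profile
of~$I$ and with weight at least $w(I)-e$. Therefore $w(I)-z^-\leq e$.

Assume that \eqref{eq.goal} fails. Then $e>3000h^2/g>2.5\,h/2^{k_0}$, and so
\begin{equation}
\label{eq.e}
q_k^2\,e\geq4000\cdot2^kh=20\,r_k\qquad\text{for all }k\geq k_0 .
\end{equation}

\paragraph{Growing a family of switches.} We construct families
$\mathcal F_k$ of disjoint switches, for $k_0\leq k\leq L$, such that:
\begin{compactenum}[(a)]
\item $\mathcal F_k$ robustly covers $3r_k$;
\item each switch is assigned to a partial block, and the weights of its two
items are within $r_k/2$ of the weight of the spare of this block;
\item fewer than $q_k$ switches are assigned to each block.
\end{compactenum}
We start with $\mathcal F_{k_0}=\emptyset$. Suppose that $\mathcal F_k$ is
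given, with $k<L$. By the claim, $I$ has no raise of size at most $2r_k$.

Let $B$ be a partial block, and let $b$ be the weight of its spare. The spare
is in~$I$, so all items after $B$ of weight at most $b+2r_k$ are in~$I$. The
first item of $B$ is not in~$I$, so no item before $B$ of weight at least
$b-r_k$ is in~$I$. The first of these facts also shows that the spare of any
later partial block weighs more than $b+2r_k$. The neighborhoods
$[b-r_k,b+r_k]$ of the partial blocks are therefore pairwise disjoint.
By~(b), the only switches of $\mathcal F_k$ that use items in the
neighborhood of $B$ are those assigned to~$B$.

Let $C$ be the $k$-cluster that contains~$B$. We look for marked items
after~$B$, in its neighborhood, that are not used by $\mathcal F_k$.
\begin{compactitem}
\item If $C$ has an item heavier than $b+r_k$, we say that the upper side is
\emph{long}. The interval $(b+r_k/2,b+r_k)$ contains $40$ disjoint intervals
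of the form $(y,y+2\ell_k]$. Each half $(y+\ell_k,y+2\ell_k]$ contains the
weight of an item of~$C$. By~(P1), $(y,y+2\ell_k]$ then contains the weight
of a marked item. These $40$ marked items are unused, by~(b).
\item Otherwise the upper side is \emph{short}. The last $2q_k$ items of $C$
are marked, they come after $B$ by~(P2), and they lie in the neighborhood.
They all belong to~$I$, and a switch uses only one item of~$I$. By~(c), at
least $q_k\geq40$ of them are unused.
\end{compactitem}
The lower side is treated in the same way, with the interval
$(b-r_k,b-r_k/2)$ if $C$ has an item lighter than $b-r_k$, and with the first
$2q_k$ items of $C$ otherwise.

The items found above $B$ are in~$I$, and those found below are not, so we
can match them into new switches assigned to~$B$. If some side is long, we
form $40$ switches, each of size more than $r_k/2$. If both sides are short,
we form $q_k$ switches, each of size at least $d(C)\geq q_k\sigma_B$. Doing
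this for all partial blocks gives $\mathcal F_{k+1}$. It satisfies (b)
and~(c), because $r_{k+1}=2r_k$ and $q_{k+1}=2q_k$.

The new switches have total size at least $20r_k$. This is immediate if some
block has a long side, and it follows from~\eqref{eq.e} otherwise. Each of
them has size at most $2r_k$. Now delete at most two switches of
$\mathcal F_{k+1}$. The remaining old switches cover $3r_k$. We add the
remaining new switches one by one, and we cover at least
$3r_k+16r_k\geq3r_{k+1}$. This proves~(a).

\paragraph{End of the proof.} The claim applied to $\mathcal F_L$ shows that
$I$ has no raise of size at most $2r_L$. But $e>0$, so there is a partial
block, and hence an item outside~$I$. Adding it is a raise of size less than
$2W\leq2r_L$. This contradiction proves~\eqref{eq.goal}.
\end{proof}

We can now combine the classes.

\begin{proof}[{\bf Proof of Theorem~\ref{thm.sums}}]
Let $J=\lceil3\log_2K\rceil$, and for $1\leq j\leq J$ let
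\[
W_j=\frac{S}{K}\,2^{-j},\qquad h_j=\frac{S}{K^2}\,2^{-3j/4}.
\]
Note that $W_J\leq S/K^3$, and that $W_j/h_j=K2^{-j/4}\geq1$.

We first scan the tasks lighter than $W_J$ and merge them into groups,
closing a group as soon as its weight reaches~$W_J$. All groups weigh less
than $2W_J$, and at most one weighs less than~$W_J$. These groups and the
other tasks are the initial items. Then, for $j=J,\dots,1$, we apply
Lemma~\ref{lem.pair} with $h=h_j$ to the current items whose weights are in
$[W_j,2W_j)$, and we merge each pair into one item.

The final items are the bundles. At most $K$ of them weigh at least
$2W_1=S/K$, at most one is lighter than~$W_J$, and class $j$ leaves
$O(K2^{-j/4})$ of them. Their number is thus $O(K)$. For the running time, we
may assume that $K<n$, since otherwise no merging is needed. At most $2n$
items are ever created. Each is sorted in at most one class, where it is
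scanned $O(\log K)$ times.

Consider now a set of tasks of weight~$z$. We round it at random along the
steps of the algorithm. Let $t\leq z$ be the weight of its tasks lighter
than~$W_J$. Among the unions of the first $i$ groups, $i=0,1,\dots$, two
consecutive ones have weights that surround~$t$. We replace the light tasks
of the set by one of these two unions, with probabilities chosen so that the
mean is~$t$. The variance is at most $\min(W_J^2,2W_Jz)$, which is within the
announced bound.

At step~$j$, we replace the part of the current set that lies in class~$j$ by
one of the two admissible sets of Lemma~\ref{lem.pair}, again preserving the
mean. The conditional variance is at most $(300h_j)^2$, and we change nothing
if this part is empty. The total weight is a martingale of mean~$z$. By
Markov's inequality, the part is nonempty with probability at most
$\min(1,z/W_j)$. The variances of the increments add up, and these steps
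contribute at most
\[
300^2\sum_{j=1}^J\min\Bigl(h_j^2,\frac{h_j^2z}{W_j}\Bigr)
=300^2\sum_{j=1}^J\min\Bigl(\frac{S^2}{K^4}2^{-3j/2},\
\frac{Sz}{K^3}2^{-j/2}\Bigr).
\]
The final set is a union of bundles, and the theorem follows.
\end{proof}

\subsection{Optimal number of bundles}
\label{sec.number}

\begin{theorem}
\label{thm.number}
Let $0<\eps<1$ and $0\leq\delta\leq1/6$. On a smooth platform,
\[
N(\eps,\delta)=\Theta\Bigl(\min\bigl(\eps^{-1/3},\
(\eps\delta)^{-1/4}\bigr)\Bigr),
\]
where the second term is infinite if $\delta=0$. On a clamped platform,
$N(\eps,\delta)=\Theta(\eps^{-1/2})$. Bundlings that achieve these bounds can
be computed in time $O(n\log n)$.
\end{theorem}

\begin{proof}
We prove the two directions separately.

\paragraph{Upper bounds.} Take the bundling of Theorem~\ref{thm.sums}, and a
deadline with $\Delta\geq\delta S$. Let $z<3\Delta$ be the duplicated weight
of an optimal schedule. Let $z^-=z-\alpha$ and $z^+=z+\beta$, with
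$\alpha,\beta\geq0$, be the nearest weights of unions of bundles. The random
weight $Z$ of Theorem~\ref{thm.sums} satisfies $(Z-z^-)(Z-z^+)\geq0$. Taking
expectations gives $\alpha\beta\leq\operatorname{Var}Z$. By
Lemma~\ref{lem.energy}, the energy $\min(E(z^-),E(z^+),S)$ is achieved by a
schedule that respects the bundling.

On a clamped platform, it exceeds $\Eopt$ by at most
$7\min(\alpha,\beta)=O(S/K^2)$. By~\eqref{eq.lower}, $K=O(\eps^{-1/2})$ is
sufficient.

On a smooth platform, assume that $z\leq X^*$; the other case is symmetric.
If $z^+\leq X^*$, then $E(z^+)\leq E(z)$ and nothing is lost. Otherwise
$z\leq X^*<z^+$, and Lemma~\ref{lem.shape} gives
\[
E(z^-)-E(z)\leq\frac{M\alpha(\alpha+\beta)}{\Delta},\qquad
E(z^+)-E(z)\leq E(z^+)-E(X^*)\leq\frac{M\beta^2}{\Delta}.
\]
We use the first bound if $\alpha\leq\beta$, and the second one otherwise.
The loss is at most
\[
\frac{2M\alpha\beta}{\Delta}
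=O\Bigl(\min\Bigl(\frac{S}{\delta K^4},\ \frac{S}{K^3}\Bigr)\Bigr),
\]
and the upper bound follows from~\eqref{eq.lower}.

\paragraph{Lower bounds.} Let $m\geq2$. We take $m$ tasks with the even
weights $a_i=2(m+i)$, for $0\leq i<m$, whose total is $S_0<3m^2$. We add a
special task, whose weight $b$ is the least odd integer that is at least
$6\delta S_0$. Then $S=O(m^2)$, and $b\geq3\delta S_0+3\delta b=3\delta S$
because $\delta\leq1/6$.

For each $i$, consider the deadline such that $X^*=b+a_i$. Its slack
satisfies $\delta S\leq\Delta=O(m+\delta m^2)$. Only one set has weight
$b+a_i$: it contains the special task by parity, and any two of the other
tasks weigh at least $4m>a_i$. If all these $m$ sets were unions of bundles,
then their intersections and differences would be too, and there would be
$m+1$ bundles.

With at most $m$ bundles, there is thus a deadline for which $\Eopt=E(X^*)$,
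while every union of bundles, including the empty one, has a weight at
distance at least $1$ from~$X^*$. By Lemmas \ref{lem.energy}
and~\ref{lem.shape}, the loss is at least $\mu/\Delta$ on a smooth platform,
and at least $\mu$ on a clamped one. Since $\Eopt\leq S$, the relative loss
is $\Omega(1/(m^3+\delta m^4))$ and $\Omega(1/m^2)$ respectively. It exceeds
$\eps$ when $m$ is a small enough constant multiple of the announced bound.
\end{proof}

\begin{remark}
Other ways of summarizing a chain face the same lower bounds. For
$A\subseteq\{0,\dots,m-1\}$, take the tasks of weights $a_i$ with $i\in A$,
and one task of weight $4m+\sum_{i\notin A}a_i$. These $2^m$ chains have the
same total weight, and $a_i$ is a subset sum if and only if $i\in A$. As
above, any two of them have, for some deadline, optimal energies that differ
by a factor $1+\Omega(m^{-3})$ on a smooth platform, and $1+\Omega(m^{-2})$
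on a clamped one. A summary that determines $\Eopt$ within a factor $1+\eps$
for all deadlines therefore needs $\Omega(\eps^{-1/3})$ bits and
$\Omega(\eps^{-1/2})$ bits respectively.
\end{remark}

\begin{remark}
Theorem~\ref{thm.sums} also applies to independent tasks on two processors,
without reliability constraints or speed bounds, when each bundle is mapped
on one processor. The makespan $\max(z,S-z)$ is preserved within a factor
$1+\eps$ by $O(\eps^{-1/2})$ bundles. The energy is proportional to
$z^3+(S-z)^3\geq S^3/4$, and the rounding increases this quantity by
$3S\operatorname{Var}Z$ on average. It is thus preserved by $O(\eps^{-1/4})$
bundles.
\end{remark}

\section{Approximation schemes}
\label{sec.fptas}

The threshold $f^*$ also governs the time needed to solve \chain for a given
deadline. We give conditional lower bounds in Section~\ref{sec.hard}, and
algorithms in Section~\ref{sec.fast}.

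\subsection{Lower bounds on the running time}
\label{sec.hard}

Under SETH, for every $\gamma>0$, there is no algorithm that solves \subsum
with $n$ numbers and target $T$ in time $n^{O(1)}T^{1-\gamma}$~\cite{ABHS}.
We combine this result with a quantitative version of the reduction
of~\cite{ABR}.

\begin{proposition}
\label{prop.hard}
Assume SETH, and let $\gamma>0$. Then \chain has no approximation scheme with
running time $n^{O(1)}\eps^{-1/2+\gamma}$ on a smooth platform, or
$n^{O(1)}\eps^{-1+\gamma}$ on a clamped platform.
\end{proposition}

\begin{proof}
Take an instance of \subsum, discard the numbers larger than~$T$, and use the
others as weights, so that $S\leq nT$. Choose a rational slack $\Delta$, with
$O(\log T)$ bits, such that $|X^*-T|\leq\zeta$ for a small constant
$\zeta\leq1/2$.

On a smooth platform, $E(T)-E(X^*)\leq M\zeta^2/\Delta$, while
$E(X)-E(X^*)\geq\mu/(4\Delta)$ for every integer $X\neq T$, $X\geq0$. Suppose
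that $T\in\Sigma$. If $\zeta$ is small enough, Lemma~\ref{lem.energy} shows
that any schedule with a duplicated weight other than $T$ consumes
$\Eopt+\Omega(1/T)$. Since $\Eopt\leq nT$, a scheme called with
$\eps=\Theta(1/(nT^2))$ must return a subset of weight~$T$.

On a clamped platform, the two bounds become $7\zeta$ and $\mu/2$, and
$\eps=\Theta(1/(nT))$ is sufficient. In both cases, a scheme with the stated
running time would contradict~\cite{ABHS}.
\end{proof}

\subsection{Faster FPTAS for \chain}
\label{sec.fast}

Recall that we may assume $X^*<S$. Let $X_1\leq X^*<X_2$ be the consecutive
elements of $\Sigma$ that surround~$X^*$. By convexity,
$\Eopt=\min(E(X_1),E(X_2))$, and $X_2$ can be ignored unless $X_2<3\Delta$.

\medskip\noindent{\bf Sketch of the algorithms.} If $X_1$ and $X_2$ are far
apart, a coarse list of subset sums contains both of them exactly. If they
are close, then $E$ is almost flat between them on a smooth platform, and a
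rough approximation is sufficient. Each algorithm generates candidate sets,
always including the empty set, and returns the best one according to~$E$.

\begin{theorem}
\label{thm.fptas}
On a smooth platform, \chain has deterministic approximation schemes that run
in time $O(n/\sqrt\eps)$ and in time $\Ot(n+\eps^{-3/5})$. On a clamped
platform, it has one that runs in time $\Ot(n+1/\eps)$.
\end{theorem}

The proof uses two tools. The first one is \cite[Theorem~1.1]{CLMZ25}: given
$n$ positive integers, a target $t$ and $0<\eta<1$, one can find
deterministically, in time $\Ot(n+1/\eta)$, a subset $Y_t$ such that
\begin{equation}
\label{eq.weak}
(1-\eta)\max\{X\in\Sigma:X\leq t\}\leq w(Y_t)\leq(1+\eta)t .
\end{equation}

The second one is a form of the approximation used in \cite{KMPS,BN}. A set
$A\subseteq\Sigma$ is a \emph{$g$-skeleton} if $A+[0,g]=\Sigma+[0,g]$. The
set $A+[0,g]$ does not change when we delete an element that lies between two
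remaining elements at distance at most~$g$. Moreover, the equality is
preserved when the same set is added to both sides. Skeletons can thus be
built step by step, and errors do not accumulate. A $g$-skeleton $A$ has the
following properties.
\begin{compactitem}
\item[(S1)] If $X_2-X_1>g$, then $X_1,X_2\in A$. Indeed, no other element of
$\Sigma$ can cover the points $X_1+g$ and~$X_2$.
\item[(S2)] If $X_2-X_1\leq g$, then $A$ meets $[X^*-g,X^*]$, since $X^*$ is
covered.
\end{compactitem}

\begin{lemma}
\label{lem.skeleton}
For $0<g\leq S$, a $g$-skeleton of size $O(S/g)$ can be computed in time
$\Ot(n+(S/g)^{3/2})$. A subset that realizes a chosen element can be
recovered within the same time.
\end{lemma}

\begin{proof}
Let $\gamma=g/2$. The prefix sums of the tasks lighter than $\gamma$ form a
$g$-skeleton of their subset sums. We keep the two extreme elements of each
interval $[ig,(i+1)g)$, and we call the result~$A$.

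We sort the other tasks into $O(\log(S/\gamma))$ classes $[W,2W)$. Each class
is cut greedily into maximal groups of consecutive tasks such that the number
of tasks, multiplied by the difference between the extreme weights, is at
most~$\gamma$. Consider a class with $n'$ tasks and $G$ groups. Extend each
group but the last with the next task. The product then exceeds~$\gamma$,
while the cardinalities add up to at most $2n'$ and the differences to at
most~$W$. By the Cauchy--Schwarz inequality,
$(G-1)\sqrt\gamma\leq\sqrt{2n'W}\leq\sqrt{2S}$. There are thus
$\Ot(\sqrt{S/g})$ groups in total, and it remains to add one group to $A$ in
time $O(S/g)$.

Let $w\in[\gamma,S]$ be the least weight in the group. Any sum of $j$ of its
tasks lies in $[jw,jw+\gamma]$. The largest such sum $U_j$ is concave in~$j$,
and the smallest one is convex in~$j$. Write each element of $A$ as $iw+\rho$
with $0\leq\rho<w$, and give it the indices $i$ and
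$\nu=\lfloor\rho/\gamma\rfloor$. Fix $\nu$ and~$s$. The sums of an element
with indices $(i,\nu)$ and of $s-i$ tasks of the group, over all~$i$, lie in
$[sw+\nu\gamma,sw+\nu\gamma+g]$. It is therefore enough to keep the largest
and the smallest of them.

The largest one is $\max_i(A_{i,\nu}+U_{s-i})$, where $A_{i,\nu}$ is the
largest element of $A$ with these indices, or a sufficiently negative number
if there is none. For fixed~$\nu$, this is the $(\max,+)$-convolution of an
arbitrary sequence with a concave one, both of length $O(S/w)$. It can be
computed in linear time by matrix searching \cite{SMAWK,KP,AT}. The smallest
sums are obtained symmetrically. There are $\lceil w/\gamma\rceil$ values
of~$\nu$, so the time and the size of the new set are $O(S/g)$. Storing the
maximizing and minimizing indices allows us to recover the subsets.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm.fptas}}]
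By~\eqref{eq.lower}, it suffices to achieve an additive error $O(\eps S)$.

\paragraph{Smooth platform, time $O(n/\sqrt\eps)$.} Let $g=\sqrt{\eps
S\Delta}$, and start with the list $\{0\}$. For each task~$T_i$, we merge the
list with its translate by~$w_i$, we discard the elements larger than
$3\Delta+g$, and we keep the two extreme elements of each interval
$[jg,(j+1)g)$. The lists have length $O(1+\Delta/g)=O(1/\sqrt\eps)$, because
$\Delta<4S$.

The final list satisfies the equality that defines a skeleton on
$[0,3\Delta+g]$. This interval contains $X_1+g$, $X^*$, and also $X_2$ unless
it can be ignored. If $X_2-X_1>g$, the list thus contains an optimal weight,
as in~(S1). Otherwise, as in~(S2), it contains a weight within $g$ of~$X^*$,
whose energy is at most $E(X^*)+Mg^2/\Delta\leq\Eopt+M\eps S$.

\paragraph{Two more candidates.} For a given $\eta$, we compute two sets in
time $\Ot(n+1/\eta)$. The first one is $Y_{X^*}$. By~\eqref{eq.weak}, its
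weight is within $O(\eta\Delta)$ of the interval $[X_1,X^*]$.

The second one is only needed if $X_2<3\Delta$. Let $t_i=X^*+i\eta\Delta$ for
$0\leq i\leq\lceil3/\eta\rceil$, and say that $i$ \emph{succeeds} if
$w(Y_{t_i})\geq(1-\eta)X^*$. By~\eqref{eq.weak}, every $i$ with $t_i\geq X_2$
succeeds. If the last index fails, then $X_2$ can be ignored. Otherwise a
bisection, with $O(1+\log(1/\eta))$ calls, finds a successful index $i$ such
that $i=0$ or $i-1$ fails. Then $t_i\leq X_2+\eta\Delta$, and the weight of
$Y_{t_i}$ is within $O(\eta\Delta)$ of the interval $[X^*,X_2]$.

By convexity, $E\leq E(X_1)$ on the first interval, and $E\leq E(X_2)$ on the
second one. Hence one of the candidates has its weight within $O(\eta\Delta)$
of a point of $[X_1,X_2]$ at which $E\leq\Eopt$.

\paragraph{Clamped platform.} We take $\eta=\eps$. Since $E$ is
$7$-Lipschitz, the error of the better candidate is $O(\eps\Delta)=O(\eps
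S)$.

\paragraph{Smooth platform, time $\Ot(n+\eps^{-3/5})$.} We take
$\eta=\eps^{3/5}$ and $g=\eps^{2/5}S$. We compute the two candidates above
and the $g$-skeleton of Lemma~\ref{lem.skeleton}, all within the announced
time. If $X_2-X_1>g$, the skeleton contains an optimal weight by~(S1).
Otherwise, Lemma~\ref{lem.shape} shows that $|E'|=O(g/\Delta+\eta)$ within
distance $O(\eta\Delta)$ of $[X_1,X_2]$. The error of the better candidate is
then $O(\eta g+\eta^2\Delta)=O(\eps S)$.
\end{proof}

\section{Conclusion}
\label{sec.conclusion}

We have determined, up to constant factors, how many duplication decisions a
linear chain needs when two executions are always reliable enough. To
approach the optimal energy for all deadlines, the number is
$\Theta(\eps^{-1/3})$ if processors can run slower than the ideal speed
$f^*$, and $\Theta(\eps^{-1/2})$ if $f^*<\fmin<1/\sqrt2$. In the first case,
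tight deadlines are the most demanding, since $\Theta(\eps^{-1/4})$ bundles
suffice when the slack is at least a constant fraction of the total weight.
Under SETH, the same threshold separates the platforms that admit an FPTAS
with an exponent of $1/\eps$ smaller than one from those that do not.

Several questions remain open. We do not know whether the running time
$\Ot(n+\eps^{-1/2})$ can be achieved on smooth platforms. When $\fmin=f^*$,
the upper bounds for clamped platforms still hold, since they only use the
first part of Lemma~\ref{lem.shape}, but we have no matching lower bounds.
Finally, the pairing lemma relies on a gap having two sides. Extending it to
vectors of loads would be a first step towards bundling independent tasks on
more than two processors.

\end{document}
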